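# How Far Classifier Features Transfer: An Exact Retrieval Law at Maximum Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

The features of a classifier are routinely used to search among classes that it never saw. We determine how many such classes they can search once the classifier is fully trained. The data are $K$ Gaussian classes with a power-law spectrum, and every input direction is equally informative. When the within-class variance is at least the between-class variance, we solve the maximum-margin problem for two-layer ReLU networks asymptotically. However wide the network is, it keeps only $\Theta(\log K)$ directions, with explicit weights. Its Recall@1 tends to zero beyond $K^\gamma$ unseen classes, for an explicit $\gamma$. For slowly decaying spectra it tends to one below that size. A polynomial ceiling holds at every fixed depth and noise level, for every network whose weight norm is within a constant factor of optimal. On the same data, untrained features can search $\exp(K^{c})$ classes.

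## 1 Introduction

In open-set retrieval, a network is trained to classify $K$ classes and its last layer is discarded. The remaining features are used for nearest-neighbor search among new classes.

Yoo et al. [1] gave a theory of this procedure for a two-layer network after one gradient step on the squared loss. They decompose the features into a random part and a spike. They then express the cohesion and separability of unseen classes through a *train-unseen similarity*. Their experiments measure Recall@1 and show that it improves with the number of related training classes. They leave longer training, deeper networks and the softmax loss open, and their theory does not predict Recall@1. We address the following question.

> After a classifier has been **fully trained on $K$ classes**, among **how many unseen classes** can its features find the right one?

We take full training to mean maximum margin, which is the limit of softmax cross-entropy minimization as weight decay vanishes (Section 2). We first identify the learned features (Section 3) and then compute their Recall@1 (Section 4). Our contributions are as follows.

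- **The trained features.** A maximum-margin two-layer ReLU network concentrates on $\Theta(\log K)$ input directions. We obtain the constant and the weight of each direction.
- **A retrieval law.** Recall@1 tends to zero above $K^{\gamma}$ unseen classes, where $\gamma$ is given by two one-dimensional integrals.
  - If the spectral exponent is below $1/2$, every maximum-margin network attains this threshold.
  - If it is below $2$, some asymptotically optimal network attains it.
  - If it is at least $2$, then $\gamma=0$.
- **A ceiling at every depth.** No network with nearly minimal weight norm can search superpolynomially many classes.
- **A limit on train-unseen similarity.** Two unseen classes can be as well separated by the spike directions as a typical pair and still be merged by the trained network.

### 1.1 Related Works

**Transfer to Unseen Classes.** Besides [1], the closest work is that of Galanti, György and Hutter [2]. They bound the few-shot error by the number of target classes times a measure of collapse on the training data. Their bounds are conditional on that measure and do not show when transfer must fail. Experiments indicate that compressed features transfer worse [3, 4]. Xue et al. [5] derive feature suppression from norm minimization in linear contrastive learning. To our knowledge, no earlier result locates the retrieval threshold of a trained classifier.

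**Neural Collapse with Many Classes.** With unconstrained features, about $\log K$ dimensions suffice for a constant margin [6], and depth favors low-rank codes [7]. These models have no input distribution, so they make no prediction for unseen classes. Other many-class results concern training dynamics [8] or the recall of stored items [9].

**Features at Maximum Margin.** Wei et al. [10] relate weak regularization to maximum margin. Morwani et al. [11] identify features on algebraic tasks through dual certificates. Our certificate adapts the likelihood encoder of source coding [12] and a rounding step from optimal transport [13]. Our matching network adapts Shannon's threshold decoder. The depth theorem uses Maurey's sampling argument [14] and ideas from locality-sensitive hashing [15, 16].

## 2 Problem Statement

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_1$ for the trace norm. Let $\sigma$ be the ReLU, let $\Phi$ be the standard normal distribution function, and put $r=\log K$. Limits are taken as $K\to\infty$. Constants $c,C$ may depend on the fixed parameters and may change between lines. Statements about trained networks hold with probability $1-o(1)$ over the training set (w.h.p.), uniformly over the networks described.

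**Training Data.** Fix $\alpha>0$ and $\rho\in(0,1)$, and let $\Sigma=\mathrm{diag}(i^{-\alpha})_{i\le d}$. Sample $s\le m$ of class $k\le K$ is
$$x_{ks}=\Sigma^{1/2}g_{ks},\qquad g_{ks}=\sqrt\rho\,\xi_k+\sqrt{1-\rho}\,z_{ks},$$
where all $\xi_k,z_{ks}$ are independent $\mathcal N(0,I_d)$. Put $n=Km$. Two samples of one class have correlation $\rho$ in every direction.

**Network Structure.** The features are $F(x)=\sigma(W^\top x+b)\in\mathbb R^N$, and the logits are $f(x)=A^\top F(x)+b'\in\mathbb R^K$. Neuron $j$ has incoming weights $w_j$ and outgoing weights $A_j$. A network of depth $L$ has weight matrices $W_1,\dots,W_L$ and biases in every layer, and $F$ is its last hidden layer.

**Optimization Problem.** The *cost* of a network is half the sum of its squared weights. Biases are not penalized. A network is *feasible* if
$$f_k(x_{ks})-f_l(x_{ks})\ge1\qquad\text{for all }k,\ s\text{ and }l\ne k.$$
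Let $\mathrm{OPT}$ be the infimum of the cost over feasible networks. A feasible network is *$\eta$-optimal* if its cost is at most $(1+\eta)\mathrm{OPT}$. As weight decay vanishes, global minimizers of regularized cross-entropy become, after rescaling, $\eta$-optimal with $\eta\to0$ (Remark A.4).

**Assumption 2.1 (Dimensions).** Throughout, $d/r\to\infty$, $d\le\sqrt K$ and $1\le m\le K$. Every hidden width $N$ satisfies $N/r\to\infty$, with no upper bound.

**Assumption 2.2 (Exact results).** The network has two layers, $\rho\le1/2$, and $r^{1+\alpha}\le m\le K^{o(1)}$. We put $\delta=\sqrt{(\log m)/r}$, so $\delta\to0$.

**Definition 2.3 (Recall@1).** Draw $x,x^+$ from one new class, and draw $x_1,\dots,x_M$ from $M$ further new classes. With $F$ held fixed,
$$\mathrm{Rec}_F(M)=\mathbb P\Big(\|F(x)-F(x^+)\|<\min_{l\le M}\|F(x)-F(x_l)\|\Big).$$

## 3 Feature Decomposition

**Definition 3.1 (Spectral profile).** For $u>0$ let
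$$q(u)=\sqrt\rho\,(1-u^{\alpha/2})_+,\qquad t(u)=\frac{q(u)}{1-q(u)^2},\qquad v(u)=u^{-\alpha/2}\,t(u).$$
Put
$$\mathcal I=-\frac12\int_0^1\log(1-q^2)\,du,\qquad R=\frac{\log K}{\mathcal I}.$$
Let $G_*$ be the diagonal matrix of trace one whose $i$-th entry is proportional to $(i/R)^{\alpha/2}t(i/R)$.

**Theorem 3.2 (Maximum Margin).** Under Assumption 2.2,
$$\mathrm{OPT}=(1+o(1))\sqrt{K/\rho}\;R^{\alpha/2}.$$

**Theorem 3.3 (Feature Decomposition).** Under Assumption 2.2, every $\eta$-optimal network with $\eta\to0$ satisfies
$$\Big\|\frac{WW^\top}{\|W\|_F^2}-G_*\Big\|_1\to0,\qquad \sum_j\frac{\|w_j\|^2}{\|W\|_F^2}\;\mathbb P_{x\sim\mathcal N(0,\Sigma)}\big(F_j(x)=0\big)\to0 .$$

The proofs are in Appendices B and C. The first limit shows that the weight outside the top $R$ directions is negligible, whatever $d$ and $N$ are. The second shows that the neurons are almost always active, so the nonlinearity gives no advantage at leading order.

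The logarithm has a simple origin. In direction $i$, a sample has correlation $\sqrt\rho$ with its own class. Among $K$ classes it also has rivals with any correlations $q_i$ whose total mutual information is below $\log K$. Against such rivals, direction $i$ earns a margin proportional to $i^{-\alpha/2}(\sqrt\rho-q_i)$ per unit of cost. The hardest rivals level this return over the leading directions, and their information budget runs out at direction $R$. Every later direction has a lower return.

## 4 Feature Analysis

### 4.1 Retrieval Threshold Analysis

Define
$$\mathcal J=\sup_{s\ge0}\ \frac12\int_0^1\Big[\log(1+sv)+\frac{sv}{1+sv}-2(1-\rho)sv\Big]du,\qquad \gamma=\frac{\mathcal J}{\mathcal I}.$$
Then $0<\gamma<\infty$ for $\alpha<2$, and $\gamma=0$ for $\alpha\ge2$.

**Theorem 4.1 (Retrieval Law).** Let Assumption 2.2 hold, let $\eta\to0$, and fix $\epsilon>0$.

**(a)** Every $\eta$-optimal network has $\mathrm{Rec}_F(M)\to0$ for $M\ge K^{\gamma+\epsilon}$.

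**(b)** If $(\eta+\delta)\,r^{\alpha}\to0$, every $\eta$-optimal network has $\mathrm{Rec}_F(M)\to1$ for $M\le K^{\gamma-\epsilon}$.

**(c)** For every $\alpha<2$, some $O(\delta)$-optimal network has $\mathrm{Rec}_F(M)\to1$ for $M\le K^{\gamma-\epsilon}$.

The proof is in Appendix D. Part (b) covers all exact maximum-margin networks when $\alpha<1/2$ and $m$ is polylogarithmic in $K$. The exponent does not depend on the width, the input dimension or the number of samples per class. For fixed $\alpha<1$, expanding the integrals gives
$$\gamma\sim\frac{2\rho\,(1-\alpha^2)(2+\alpha)}{3\alpha^2(2-\alpha)}\qquad(\rho\to0).$$
So the features of a perfect classifier can fail on a gallery much smaller than its own label set.

**Proposition 4.2 (Untrained Features).** Let $\alpha<1$ and $F_0(x)=\sigma(W_0^\top x)$, where $W_0$ has independent standard Gaussian entries. Then $\mathrm{Rec}_{F_0}(M)\to1$ in probability for $M\le\exp(c\min\{N,d^{1-\alpha}\})$.

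For $N=d=\lfloor\sqrt K\rfloor$, training therefore reduces the searchable gallery from at least $\exp(cK^{(1-\alpha)/2})$ classes to at most $K^{\gamma+o(1)}$. This happens although the training classes and the unseen classes have the same law.

### 4.2 Train-Unseen Similarity Analysis

The spike directions of [1] are differences of training class means. Their expected squared inner product with a vector $\mu$ is proportional to $\mu^\top\Sigma\mu$.

**Corollary 4.3.** Let Assumption 2.2 hold with $\alpha<1/2$. Draw two unseen classes whose vectors $\xi$ agree in the first $\lceil R\rceil$ coordinates and are independent elsewhere. Let $\mu$ be the difference of their input means.

1. $\mathbb E\,\mu^\top\Sigma\mu$ is $1-o(1)$ times its value for two independent classes.
2. For every $o(1)$-optimal network, the expected squared distance between the two mean features is $o(1)$ times the expected within-class variance.

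High similarity in the sense of the one-step theory is thus not sufficient for transfer after full training.

### 4.3 Depth Analysis

**Theorem 4.4 (Polynomial Ceiling).** Fix any depth $L\ge2$, any $\rho\in(0,1)$, any $\alpha>0$ and any $C_0\ge1$. Every feasible ReLU network of cost at most $C_0\,\mathrm{OPT}$ satisfies
$$\mathrm{Rec}_F(M)\to0\qquad\text{whenever}\qquad \frac{\log M}{\log K}\to\infty .$$

The proof, in Appendix E, does not use Assumption 2.2. Small weights confine the features to a set of low metric entropy, so some distractor lies close to the query. The margin forces the features to spread out, and the within-class noise then keeps the true match away from the query.

## 5 Conclusion

In this model, a maximum-margin classifier keeps only the directions needed to defeat $K$ random rivals. The number of training classes therefore sets the retrieval capacity. That capacity is $K^{\gamma+o(1)}$ in the solvable two-layer regime, and it is at most polynomial at every fixed depth.

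### 5.1 Limitations and Future Works

The results concern optimal and nearly optimal networks, and we do not prove that gradient descent finds them. The data are Gaussian and retrieval uses Euclidean distance. The exact exponent requires $\rho\le1/2$. For $1/2\le\alpha<2$, we prove that it bounds every asymptotically optimal network and is attained by one of them. Whether the exact maximizers attain it in that range remains open.

## A Supplementary Lemmas

Put $a=\sqrt\rho$. Besides the Bernstein, Hoeffding, Poincaré and Gaussian concentration inequalities, we use the following known facts.

- **F1 (Anderson).** For a centered Gaussian vector $Y$ and a fixed $y$, $\mathbb P(\|Y+y\|\le t)\le\mathbb P(\|Y\|\le t)$.
- **F2 (Brascamp–Lieb [17]).** If unit vectors $u_j$ and weights $c_j>0$ satisfy $\sum c_ju_ju_j^\top=I$, then $\int\prod f_j(u_j\cdot z)^{c_j}dz\le\prod(\int f_j)^{c_j}$ for all $f_j\ge0$.
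- **F3 (Hypercontractivity).** For $\rho$-correlated standard Gaussian vectors, $\mathbb P(g\in E,\ g^+\in E)\le\mathbb P(g\in E)^{2/(1+\rho)}$.
- **F4 (Lidskii; [18]).** The ordered eigenvalues of symmetric matrices satisfy $\sum|\lambda_i(X)-\lambda_i(Y)|\le\|X-Y\|_1$. With $|B|=(B^\top B)^{1/2}$, we have $\big\||B|-|B'|\big\|_F\le\sqrt2\,\|B-B'\|_F$.
- **F5 (Chevet–Gordon).** A $K\times d$ standard Gaussian matrix $X$ with $d\le\sqrt K$ satisfies, w.h.p., $\|X^\top X/K-I\|\le CK^{-1/4}$ and $\sup_{\|u\|=1}\sum_k(Xu)_k^4\le CK$.
- **F6 ([19]).** Sets defined by $k$ real parameters through a Boolean formula in $s$ polynomial inequalities of degree at most $D$ have VC dimension $O(k\log(2Ds))$.

A *unit* is a function $\psi(g)=\sigma(u\cdot g+\beta)-\sigma(\beta)$ with $\|u\|=1$. For symmetric $Q$ with $\|Q\|<1$, let
$$P_Q\psi(\xi)=\mathbb E_z\,\psi\big(Q\xi+(I-Q^2)^{1/2}z\big).$$

**Lemma A.1 (Hermite contraction).** If $\|Q\|,\|Q'\|\le\bar q<1$, then
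$$\|(P_Q-P_{Q'})\psi\|_{L^2}^2\le\Big(\max_{k\ge1}k\,\bar q^{\,2(k-1)}\Big)\,\Phi(\beta)\,\|(Q-Q')u\|^2 .$$
The maximum equals $1$ when $\bar q^2\le1/2$.

*Proof.* Let $c_k$ be the orthonormal Hermite coefficients of $\sigma(\cdot+\beta)$. The left side equals $\sum_kc_k^2\|(Qu)^{\otimes k}-(Q'u)^{\otimes k}\|^2$. By telescoping, each tensor norm is at most $k\bar q^{\,k-1}\|(Q-Q')u\|$. Finally, $\sum kc_k^2=\mathbb E\,\sigma'(Z+\beta)^2=\Phi(\beta)$. ∎

**Lemma A.2 (Truncated Gaussian integral).** Let $n_j\in\mathbb R^k$ and $H=\sum n_jn_j^\top\preceq\bar hI$. Let $\lambda=e^{-U^2/2}\le1/(2\bar h)$. For standard Gaussian $Y$ and arbitrary shifts $\theta_j$,
$$\mathbb E\exp\Big(-\tfrac12\sum_j\min\{(n_j\cdot Y+\theta_j)^2,\ U^2\|n_j\|^2\}\Big)\le\det(I+H)^{-1/2}\,e^{k(\bar h\lambda+\sqrt\lambda)}.$$

*Proof.* In the Gaussian density, use $\|y\|^2\ge(1-\bar h\lambda)\|y\|^2+\lambda\sum(n_j\cdot y)^2$. Substitute $y=(I+H)^{-1/2}z$.

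Let $\nu$ run over the basis vectors and the nonzero $n_j$. Write $(I+H)^{-1/2}\nu=\sqrt{c_\nu}\,u_\nu$ with $\|u_\nu\|=1$. Then $\sum c_\nu u_\nu u_\nu^\top=I$, $\sum c_\nu=k$ and $c_\nu\le\|\nu\|^2$.

The integrand is at most $(2\pi)^{-k/2}\prod f_\nu(u_\nu\cdot z)^{c_\nu}$, where $f_\nu(t)=e^{-(1-\bar h\lambda)t^2/2}$ for basis vectors and
$$f_{n_j}(t)=\exp\big(-\tfrac12\min\{(t+\theta_j')^2,U^2\}-\tfrac12\lambda t^2\big)$$
for suitable shifts $\theta'_j$. After division by $\sqrt{2\pi}$, the integrals of these functions are at most $e^{\bar h\lambda}$ and $1+\sqrt\lambda$ respectively. Apply F2. ∎

**Lemma A.3 (Crude separation).** Let $p'=\lceil C'r\rceil$ with $C'$ large, and let $\langle\cdot,\cdot\rangle'$ be the inner product on the first $p'$ coordinates. W.h.p., for all $k,s$ and $l\ne k$,
$$\langle\xi_k,g_{ks}\rangle'\ge\tfrac34ap',\qquad\langle\xi_l,g_{ks}\rangle'\le\tfrac14ap',\qquad\langle\xi_k,\xi_k\rangle'+\langle g_{ks},g_{ks}\rangle'\le4p'.$$

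*Proof.* By Bernstein's inequality, each of these $O(K^3)$ inequalities fails with probability at most $e^{-cp'}$. ∎

**Remark A.4 (Weight decay, as in [10]).** For two layers, the map $(W,b,A,b')\mapsto(sW,sb,sA,s^2b')$ multiplies the logits and the cost by $s^2$. Suppose a regularized minimizer has cost $\mathcal C$ and margin $\mu$. Comparison with feasible networks scaled to the same cost gives $n^{-1}\log(1+e^{-\mu})\le Ke^{-\mathcal C/\mathrm{OPT}}$. As weight decay vanishes, the loss tends to zero. Hence $\mu\to\infty$ and $\mathcal C/\mu\to\mathrm{OPT}$. The same argument applies at depth $L$, where the logits scale by $s^L$.

## B Proof of Theorem 3.2

Let $\Delta=C_*\delta r$, with $C_*$ a large constant. In Appendices B–D we redefine $R$ by
$$-\tfrac12\sum_i\log\big(1-q(i/R)^2\big)=r-\Delta .$$
This changes $R$ by a factor $1+o(1)$ and changes $G_*$ by $o(1)$ in trace norm. Write $q_i,t_i,v_i$ for the values at $i/R$, and put
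$$p=\lceil2R\rceil,\quad\kappa=R^{\alpha/2}/a,\quad S=\kappa\Sigma^{1/2},\quad Q_0=\mathrm{diag}(q_i),\quad T=\mathrm{diag}(t_i).$$
Then
$$D:=(aI-Q_0)S=\mathrm{diag}\big(\min\{1,(R/i)^{\alpha/2}\}\big),\qquad\Gamma:=\mathrm{tr}(TS^{-1})\asymp r,\qquad G_*=TS^{-1}/\Gamma .$$
Let $\epsilon_0=r^{-(1+\alpha)/2}$, so that $m^{-1/2}\le\epsilon_0$ and $\kappa\epsilon_0\le C\delta$. Let $\Xi$ have rows $\xi_l/\sqrt K$; it is a near-isometry by F5. For $y\in\mathbb R^K$ write $\|y_l\|_K=\|y\|/\sqrt K$. Let $g^\circ$ denote the first $p$ coordinates of $g$. We take $p'\ge p$ in Lemma A.3.

Call a symmetric $Q$ *admissible* if it is supported on the first $p$ coordinates, $\|Q\|\le0.8$, and
$$\iota(Q):=-\tfrac12\log\det(I-Q^2)\le r-\Delta .$$
Let $\mathcal L_Q(g,\xi)$ be the density of $\mathcal N(Q\xi,I-Q^2)$ relative to $\mathcal N(0,I)$. Its Gaussian mean in either argument is one. We have
$$\log\mathcal L_{Q_0}(g,\xi)=\iota(Q_0)+\sum_i\big[t_ig_i\xi_i-\tfrac12q_it_i(g_i^2+\xi_i^2)\big],\tag{1}$$
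and the analogous formula holds for any admissible $Q$ in its eigenbasis. Suppose the pairs $(g_i,\xi_i)$ are independent and have standard Gaussian marginals. By Bernstein's inequality, the sum in (1) then deviates from its mean by $\Delta/2$ with probability at most $2e^{-c\Delta^2/r}$. We choose $C_*$ so that this is at most $m^{-10}$.

### B.1 Lower bound

**Lemma B.1 (Assigning rivals).** W.h.p. the following hold for all units $\psi$.

(i) If each of $Q,Q'$ is admissible or equals $aI$, then
$$\|(P_Q-P_{Q'})\psi(\xi_l)\|_K\le\|(P_Q-P_{Q'})\psi\|_{L^2}+C\epsilon_0 .$$

(ii) For each admissible $Q$ there is an array $\pi_{il}\ge0$, indexed by samples and classes and independent of $\psi$, with row sums $1/n$ and column sums $1/K$. It puts mass at most $C\epsilon_0$ on pairs where $l$ is the class of $i$, and
$$\Big\|\frac1m\sum_s\psi(g_{ls})-K\sum_i\pi_{il}\psi(g_i)-(P_{aI}-P_Q)\psi(\xi_l)\Big\|_K\le C\epsilon_0 .$$

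*Proof.* **Nets.** Clip $\beta$ at $\pm2K^2$ and discretize $(u,\beta)$. This gives $e^{Cdr}$ units such that every unit is within $K^{-2}(1+\|g\|^2)$ of one of them, pointwise. W.h.p. all $\|\xi_k\|^2$ and $\|g_{ks}\|^2$ are at most $Cd$, so it suffices to treat this net.

Also, $|(P_Q-P_{Q'})\psi(\xi)|\le C\|Q-Q'\|(1+\|\xi^\circ\|)$ for admissible $Q,Q'$. So it suffices to treat an $(\epsilon_0/r)$-net of admissible matrices, which has size at most $e^{r^3}$.

We repeatedly use the following consequence of Gaussian concentration.

(∗) A $C/\sqrt K$-Lipschitz function of independent standard Gaussians exceeds its mean by $\epsilon_0$ with probability at most $e^{-cK\epsilon_0^2}$. Since $d\le\sqrt K$, this allows a union bound over both nets.

Part (i) follows from (∗) and Jensen's inequality. So does
$$\Big\|\frac1m\sum_s\psi(g_{ls})-P_{aI}\psi(\xi_l)\Big\|_K\le2\epsilon_0,$$
since the left side has mean at most $m^{-1/2}$. It remains to construct $\pi$ so that $K\sum_i\pi_{il}\psi(g_i)$ is close to $P_Q\psi(\xi_l)$.

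**Construction.** Fix $Q$ in the net. Put $\zeta=\epsilon_0^2/r^2$ and
$$\bar{\mathcal L}=\mathcal L_Q\,\mathbf 1\{\mathcal L_Q\le Ke^{-\Delta/2},\ \|g^\circ\|\le r\},\qquad\lambda_l=1-\mathbb E_g\,\bar{\mathcal L}(g,\xi_l)\in[0,1].$$
Under the joint law with density $\mathcal L_Q$, the mean of $\log\mathcal L_Q$ is $\iota(Q)\le r-\Delta$. Hence $\mathbb E\lambda_l\le m^{-10}+e^{-cr^2}\le\zeta/2$. By Hoeffding's inequality, $K^{-1}\sum_l\lambda_l\le\zeta$ except with probability $e^{-cK\zeta^2}$.

Let $\psi^\circ(g)=\mathbb E[\psi(g)\mid g^\circ]$. These functions satisfy $|\psi^\circ|\le1+\|g^\circ\|$ and depend only on $(u^\circ,\beta)$. On $\{\|g^\circ\|\le r\}$ they have a uniform $K^{-1}$-net of size $e^{Cr^2}$. For $\varphi=1$ or $\varphi$ in that net, we claim that
$$\Big|\frac1K\sum_{k\ne l}\bar{\mathcal L}(g_{ks},\xi_l)\varphi(g_{ks})-\mathbb E_g\big[\bar{\mathcal L}(g,\xi_l)\varphi(g)\big]\Big|\le\zeta,\qquad\frac1K\sum_{l\ne k}\bar{\mathcal L}(g_{ks},\xi_l)\le1+\zeta,\tag{2}$$
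for all $(l,s)$ and all $(k,s)$ respectively.

Condition on $\xi_l$ in the first sum and on $g_{ks}$ in the second. The summands are then independent. They are bounded by $2rKe^{-\Delta/2}$ and have second moment at most $4r^2Ke^{-\Delta/2}$. Bernstein's inequality bounds each failure probability by $2\exp(-c\zeta^2e^{\Delta/2}/r^2)$. Since $\Delta\ge\sqrt r$, a union bound over the indices, $\varphi$ and $Q$ applies. The first inequality then extends to every $\psi^\circ$, with $2\zeta$ in place of $\zeta$.

Set
$$\pi^0_{(ks),l}=\frac{\mathbf 1\{l\ne k\}\,\bar{\mathcal L}(g_{ks},\xi_l)}{(1+\zeta)\,nK}.$$
By (2), its row sums are at most $1/n$, its column sums are at most $1/K$, and its mass is at least $1-3\zeta$. Let $\pi^1$ be the outer product of the row and column deficits, divided by the total deficit (or zero if there is no deficit). Then $\pi=\pi^0+\pi^1$ has the required marginals, and only $\pi^1$ charges a sample's own class. The numbers $e_l=K\sum_i\pi^1_{il}$ lie in $[0,1]$ and have average at most $3\zeta$.

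**Leading coordinates.** We have $P_Q\psi(\xi)=\mathbb E_g[\mathcal L_Q\psi^\circ]$. Use (2) and Lemma A.3, and apply Cauchy–Schwarz to the part removed by truncation. This gives
$$\Big|K\sum_i\pi_{il}\psi^\circ(g_i)-P_Q\psi(\xi_l)\Big|\le Cr\big(\zeta+e_l+\sqrt{\lambda_l}\big).$$
The $\|\cdot\|_K$ norm of the right side is at most $Cr\sqrt\zeta=C\epsilon_0$.

**Remaining coordinates.** Condition on the first $p$ coordinates of all $\xi_k$ and $z_{ks}$. These determine $\pi$. Consider
$$Z=\Big\|K\sum_i\pi_{il}(\psi-\psi^\circ)(g_i)\Big\|_K .$$
The terms $(\psi-\psi^\circ)(g_i)$ are centered, have variance at most one, and are independent across classes. In column $l$ the weights $K\pi_{il}$ sum to one, and each class receives at most $e^{-\Delta/2}+e_l$. Therefore $\mathbb EZ^2\le e^{-\Delta/2}+3\zeta$.

Jensen's inequality gives $\|K\sum_i\pi_{il}y_i\|_K^2\le n^{-1}\sum_iy_i^2$ for any $y$. So $Z$ is $C/\sqrt K$-Lipschitz in the remaining Gaussians, and (∗) gives $Z\le C\epsilon_0$. ∎

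Take a feasible network of cost at most $2\kappa\sqrt K$. Delete the neurons with $w_j=0$, absorbing them into $b'$. Divide $W,b,A$ by $(\kappa\sqrt K)^{1/2}$ and keep their names. Let $\mathcal C\le2$ be the rescaled cost. The original logits are
$$f_l=\mathrm{const}_l+\sqrt K\sum_jA_{jl}\|Sw_j\|\,\psi_j(g),$$
where $\psi_j$ is a unit with direction $Sw_j/\|Sw_j\|$ and some bias $\beta_j$. Define
$$y_j(Q)=K^{-1/2}\|Sw_j\|\,\big((P_{aI}-P_Q)\psi_j(\xi_l)\big)_{l\le K}.$$
Average the margin constraints against $\pi$. The constants cancel because the marginals of $\pi$ are exact. Since $\|S\|\epsilon_0\le C\delta$, Lemma B.1(ii) gives
$$\sum_j\langle A_j,y_j(Q)\rangle\ge1-C\delta\qquad\text{for every admissible }Q.\tag{3}$$
Since $a^2\le1/2$, Lemmas A.1 and B.1(i) give
$$\|y_j(Q_0)\|\le\Phi(\beta_j)^{1/2}\|Dw_j\|+C\delta\|w_j\|.\tag{4}$$
As $\|D\|\le1$, we obtain $\mathcal C\ge\sum\|A_j\|\|w_j\|\ge1-C\delta$. Thus $\mathrm{OPT}\ge(1-C\delta)\kappa\sqrt K$.

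### B.2 Upper bound

Start with the affine logits $\xi_l^\top Tg-\frac12\sum_iq_it_i\xi_{li}^2$. By (1), they differ from $\log\mathcal L_{Q_0}(g,\xi_l)$ by a function of $g$ alone. By Lemma A.3, they are $O(r)$ on all training samples.

The mean of $\log\mathcal L_{Q_0}(g_{ks},\xi_k)$ is $r-\Delta+\sum t_i(a-q_i)=r-\Delta+\Gamma$. Call class $k$ *bad* if, for some $s$,
$$\log\mathcal L_{Q_0}(g_{ks},\xi_k)<r+\Gamma-2\Delta\qquad\text{or}\qquad\max_{l\ne k}\log\mathcal L_{Q_0}(g_{ks},\xi_l)>r+\Delta .$$
By the Bernstein bound after (1) and Markov's inequality, this has probability at most $m(m^{-10}+e^{-\Delta})\le2m^{-9}$. So w.h.p. at most $Km^{-8}$ classes are bad.

Replace the logit of each bad class $l$ by $C''(\langle\xi_l,g\rangle'-ap'/2)$. By Lemma A.3, this is at least $C''ap'/4$ on class $l$ and at most $-C''ap'/4$ on all other samples. For large $C''$, every margin is now at least $\Gamma-3\Delta$.

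Let $B_0=\kappa\sqrt K\,\Xi TS^{-1}$ and $B$ be the linear parts of the logits, as maps of $x$, before and after the replacement. Both are supported on the first $p'$ columns, and
$$\|B-B_0\|_F\le C\kappa\sqrt{Kr}\,m^{-4}.\tag{5}$$
Hence $\|B\|_1\le(1+C\delta)\kappa\sqrt K\,\Gamma$.

Split each singular value of $B/(\Gamma-3\Delta)$ equally between $W$ and $A$. Choose the biases so large that all $p'$ neurons are active on the training set, and compensate in $b'$. This network is feasible and has cost $\|B\|_1/(\Gamma-3\Delta)$. We conclude that
$$\mathrm{OPT}=(1+O(\delta))\,\kappa\sqrt K.\qquad∎$$

## C Proof of Theorem 3.3

Increase $\eta$ if necessary so that $\eta\ge\delta$, and rescale as in Appendix B.1. Then $\mathcal C=1+O(\eta)$. Put $G=WW^\top$ and $y_j=y_j(Q_0)$.

**Near equality in the lower bound.** By (3),
$$\sum_j\|A_j-y_j\|^2+\sum_j\big(\|w_j\|^2-\|y_j\|^2\big)=2\mathcal C-2\sum_j\langle A_j,y_j\rangle\le C\eta .$$
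Combining this with (4) gives $\mathrm{tr}\,G\to1$ and
$$\sum_j\|A_j-y_j\|^2+\sum_j\Phi(-\beta_j)\|w_j\|^2+\mathrm{tr}\big((I-D^2)G\big)\le C\eta .\tag{6}$$
This proves the second limit in the theorem.

The identity $\sigma(t)=t+\sigma(-t)$ writes $\psi_j$ as a linear function plus a unit with bias $-\beta_j$. Apply Lemmas A.1 and B.1(i) to that unit. For $Q,Q'$ as in Lemma B.1(i),
$$\|y_j(Q')-y_j(Q)-\Xi(Q-Q')Sw_j\|\le C\Phi(-\beta_j)^{1/2}\|(Q-Q')Sw_j\|+C\delta\|w_j\|.\tag{7}$$
Take $Q=aI$ and $Q'=Q_0$, and use (6) together with $(I-D)^2\preceq I-D^2$. This gives
$$\sum_j\|A_j-\Xi w_j\|^2\le C\eta,\qquad\sum_j\Phi(-\beta_j)\|A_j\|^2\le C\eta .$$
Now let $Q_0+E$ be admissible. By (3) and (4), $\sum_j\langle A_j,y_j(Q_0)-y_j(Q_0+E)\rangle\le C\eta$. Insert (7), and apply Cauchy–Schwarz with the last display and F5. We obtain
$$\mathrm{tr}(ESG)\le C\eta+C\sqrt\eta\,\|ESW\|_F .\tag{8}$$

**Perturbing the rivals.** Let $\Pi_0$ project onto the coordinates in $(R/4,R/2]$. Then $\mathrm{tr}(T\Pi_0)\asymp R$, so
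$$\tau:=\frac{\mathrm{tr}(\Pi_0SG)}{\mathrm{tr}(T\Pi_0)}\in[0,C/R].$$
Let $H$ be symmetric and supported on the first $p$ coordinates, with $\|H\|\le1$. For $\lambda>0$ set
$$E=\lambda H-h\Pi_0,\qquad h=\frac{\lambda\,\mathrm{tr}(TH)+C_1\lambda^2\|H\|_F^2}{\mathrm{tr}(T\Pi_0)}.$$
Then $\mathrm{tr}(TE)=-C_1\lambda^2\|H\|_F^2$. If $\lambda\le1/C_1$, then $|h|\le C\lambda\|H\|_F/\sqrt R$, with $C$ independent of $C_1$.

The gradient of $\iota$ at $Q_0$ is $T$. For $\|E\|\le0.05$, Taylor's theorem gives $\iota(Q_0+E)\le\iota(Q_0)+\mathrm{tr}(TE)+C\|E\|_F^2$. So $Q_0+E$ is admissible when $C_1$ is large and $\lambda$ is at most a small constant $\lambda_0$. For these $\lambda$, (8) becomes
$$\mathrm{tr}\big(H(SG-\tau T)\big)\le C\Big[\frac{\lambda\|H\|_F^2}R+\frac\eta\lambda+\sqrt\eta\,\big(1+\|HSW\|_F\big)\Big].\tag{9}$$

**Identifying $G$.** Fix a small $\epsilon>0$. Let $\Pi_1$ project onto the coordinates $i\le\epsilon R$, and let $\Pi_2$ project onto $\epsilon R<i\le p$. Take $\lambda=\sqrt\eta$ in (9).

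Put $X=\Pi_2(G-\tau TS^{-1})\Pi_2$. Letting $H$ range over the matrices supported on $\Pi_2$ shows that $\|SX+XS\|_1\to0$. On this block $S\succeq cI$, and
$$X=\int_0^\infty e^{-tS}(SX+XS)\,e^{-tS}dt.$$
Hence $\|X\|_1\to0$.

The choice $H=\Pi_1S^{-1}$ gives $\mathrm{tr}(\Pi_1G)\le C\epsilon+o(1)$. By (6), the coordinates beyond $p$ contribute $O(\eta)$ to $\mathrm{tr}\,G$. Since $G\succeq0$, Cauchy–Schwarz controls the off-diagonal blocks, and
$$\|G-\tau TS^{-1}\|_1\le C\sqrt\epsilon+o(1).$$
Let $\epsilon\to0$. Since $\mathrm{tr}\,G\to1$, we conclude that $\|G-G_*\|_1\to0$. ∎

**Lemma C.1 (Leading directions).** If also $(\eta+\delta)r^\alpha\to0$, then $\|S(G-G_*)S\|_1\to0$.

*Proof.* The hypothesis gives $\eta\kappa^2\to0$ and $\alpha<1/2$. Put $Y=\mathrm{tr}(\Pi_1SGS)$, and apply (9) with $H=\Pi_1S/\kappa$ and $\lambda=\lambda_0$. We have
$$\mathrm{tr}(\Pi_1S)\le CR\,\epsilon^{1-\alpha/2},\qquad\|H\|_F^2\le\mathrm{tr}(\Pi_1S)/\kappa,\qquad\|HSW\|_F\le\sqrt Y .$$
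Therefore
$$Y\le C\epsilon^{1-\alpha/2}+C\eta\kappa+C\sqrt\eta\,\kappa\,(1+\sqrt Y),$$
so $Y\le C\epsilon^{1-\alpha/2}+o(1)$. The same bound holds for $G_*$ by direct summation. Outside $\Pi_1$ the matrix $S$ is bounded for fixed $\epsilon$, so Theorem 3.3 applies there. Bound the off-diagonal blocks as before, and let $\epsilon\to0$. ∎

## D Proof of the Retrieval Analysis

Let $\Omega=\sqrt{a\Gamma}\,W^\top S$, with rows $\omega_j$. Up to a positive scalar, the features are $F(g)=\sigma(\Omega g+\tilde b)$, where $\tilde b_j=\beta_j\|\omega_j\|$. Put
$$V=\Omega^\top\Omega=a\Gamma\,SGS,\qquad V_*=a\Gamma\,SG_*S=\mathrm{diag}(v_i).$$
By Theorem 3.3, every diagonal $\Lambda$ with $\|\Lambda S\|=O(1)$ satisfies
$$\|\Lambda(V-V_*)\Lambda\|_1=o(R),\qquad\sum_j\Phi(-\beta_j)\|\Lambda\omega_j\|^2=o(R).\tag{10}$$

In case (b) of Theorem 4.1, (10) also holds with $\Lambda=I$, by Lemma C.1 and (6). The same is true for the network of Appendix B.2, which we use for case (c). Indeed, its $WW^\top$ is proportional to $G:=|B|/(\kappa\sqrt K\,\Gamma)$. By (5), F4, F5 and the operator monotonicity of the square root,
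$$\|G-G_*\|_1\le C(m^{-4}+K^{-1/4})=o(\kappa^{-2}).$$
Its biases can be taken as large as we wish.

In all these cases $\Lambda V_*\Lambda$ has trace $O(R)$ and norm $o(R)$. So, for standard Gaussian $z$,
$$\|\Omega\Lambda z\|^2=\sum_iv_i\Lambda_{ii}^2+o_{\mathbb P}(R).\tag{11}$$

Define $\ell_*=2(1-\rho)\int_0^1v\,du$ and
$$\ell(s)=\int_0^1\Big[\frac v{1+sv}+\frac v{(1+sv)^2}\Big]du,\qquad J(s)=\frac12\int_0^1\Big[\log(1+sv)-\frac{sv}{(1+sv)^2}\Big]du .$$
For $\alpha<2$, the objective defining $\mathcal J$ is strictly concave, with derivative $(\ell(s)-\ell_*)/2$. Its maximizer $s_*>0$ solves $\ell(s_*)=\ell_*$, and substitution gives $\mathcal J=J(s_*)$. For $\alpha\ge2$ we have $\ell_*=\infty$ and $\mathcal J=0$, and we put $s_*=0$. In both cases $J$ is continuous, $\ell(s)<\ell_*$ for $s>s_*$, and $e^{\mathcal JR}=K^{\gamma+o(1)}$.

### D.1 Proof of Theorem 4.1(a)

**The true match is far.** Write $F(g)=\Omega g+\tilde b+\sigma(-\Omega g-\tilde b)$, and let $\Pi_1$ project onto the coordinates $i\le\epsilon R$. By the Poincaré inequality and (10), the last term has expected conditional variance $o(R)$ given $\Pi_1g$. Therefore
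$$F(g)-F(g^+)=\Omega(I-\Pi_1)(g-g^+)+\big(\text{a function of }\Pi_1g,\ \Pi_1g^+\big)+o_{\mathbb P}(\sqrt R).$$
The first two terms are independent. Apply F1 and (11), and take $\epsilon$ small. For every fixed $\ell<\ell_*$, we obtain $\|F(g)-F(g^+)\|^2>\ell R$ with probability tending to one.

**Some distractor is close.** Fix $s>s_*$ and $\ell\in(\ell(s),\ell_*)$. Put $h_i=S_{ii}^2$ for $i\le\epsilon R$, and $h_i=sv_i$ otherwise. Given $g$, draw $g'$ from the product law $\nu_g$ with coordinates
$$g'_i\sim\mathcal N\Big(\frac{h_ig_i}{1+h_i},\ \frac1{1+h_i}\Big).$$
Then $g-g'$ has independent centered Gaussian coordinates with variances $\Lambda_{ii}^2=(1+h_i)^{-1}+(1+h_i)^{-2}$, and $\|\Lambda S\|=O(1)$. Since $\sigma$ is 1-Lipschitz, (11) gives
$$\|F(g)-F(g')\|^2\le\big(\ell(s)+C\epsilon+o_{\mathbb P}(1)\big)R .$$
The log density of $\nu_g$ relative to $\mathcal N(0,I)$, evaluated at $g'$, is a sum of at most $R$ independent terms of bounded variance. Its mean is
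$$\frac12\sum_i\Big[\log(1+h_i)-\frac{h_i}{(1+h_i)^2}\Big]\le\big(J(s)+C\epsilon\log(1/\epsilon)+o(1)\big)R .$$
Given $\epsilon'>0$, take $s$ close to $s_*$ and then take $\epsilon$ small. Now change measure. For $g$ outside a set of probability $o(1)$, an independent distractor is within squared distance $\ell R$ with probability at least $\frac12e^{-(\mathcal J+\epsilon')R}$. If $M\ge e^{(\mathcal J+2\epsilon')R}$, such a distractor exists with probability tending to one. ∎

### D.2 Proof of Theorem 4.1(b) and (c)

Here (10) and (11) hold with $\Lambda=I$. So the true match has squared distance at most $(\ell_*+o_{\mathbb P}(1))R$. We must exclude every distractor, including rare ones that switch neurons off.

Fix $\ell>\ell_*$, a small $\epsilon>0$ and a large $U$, and put $s=s_*$. Let $h_i=sv_i$ on the window $\epsilon R<i\le R$, and let $h_i=0$ elsewhere. Put $k_i=h_i/(1+h_i)$ and
$$\mathcal D(y)=\sum_j\min\{(\omega_j\cdot y)^2,\ U^2\|\omega_j\|^2\}.$$
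If $F_j(g)\ge U\|\omega_j\|$, then $(F_j(g)-F_j(g'))^2$ is at least the $j$-th term of $\mathcal D(g-g')$. Thus, for every $g'$,
$$\|F(g)-F(g')\|^2\ge\mathcal D(g-g')-\mathcal E(g),\qquad\mathcal E(g)=U^2\sum_j\|\omega_j\|^2\,\mathbf 1\{F_j(g)<U\|\omega_j\|\}.$$
A Gaussian shift and Cauchy–Schwarz give $\Phi(U-\beta)\le e^{U^2/2}\Phi(-\beta)^{1/2}$. With (10) and $\mathrm{tr}\,V=O(R)$, this yields $\mathbb E\,\mathcal E(g)=o(R)$.

Call $g$ *typical* if $\mathcal E(g)\le\epsilon R$ and $\sum k_i(g_i^2-1)\ge-\epsilon R$. This has probability tending to one. Let $\varpi$ be the probability that $g$ is typical and that an independent $g'$ is within squared distance $\ell R$. By Markov's inequality,
$$\begin{aligned}\varpi&\le e^{(s\ell+s\epsilon+\epsilon)R/2}\;\mathbb E\exp\Big(\tfrac12\sum k_i(g_i^2-1)-\tfrac s2\,\mathcal D(g-g')\Big)\\&=e^{(s\ell+s\epsilon+\epsilon)R/2}\prod_i(1+h_i)^{1/2}e^{-k_i/2}\cdot\mathbb E\,e^{-s\mathcal D(y)/2},\end{aligned}$$
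where the $y_i\sim\mathcal N(0,2+h_i)$ are independent.

Write the window part of $y$ as $\Lambda Y$, with $Y$ standard Gaussian. The matrix $H_0=s\Lambda V\Lambda$ is within $o(R)$ in trace norm of $\mathrm{diag}(h_i(2+h_i))$. Fix a constant $\bar h\ge1+\max_ih_i(2+h_i)$. Within the window, let $\mathcal V$ be the span of the eigenvectors of $H_0$ with eigenvalue at most $\bar h$. By F4, only $o(R)$ eigenvalues exceed $\bar h$, and
$$\log\det\big(I+H_0|_{\mathcal V}\big)\ge2\sum_i\log(1+h_i)-o(R).$$

Condition on everything except the projection of $Y$ onto $\mathcal V$. Let $n_j$ be the projection of $\sqrt s\,\Lambda\omega_j$ onto $\mathcal V$. Then $\sum n_jn_j^\top=H_0|_{\mathcal V}$ and $sU^2\|\omega_j\|^2\ge(U/\|\Lambda\|)^2\|n_j\|^2$. Lemma A.2 applies whatever shifts the conditioning produces. For $U$ large in terms of $\epsilon$, it gives
$$\mathbb E\,e^{-s\mathcal D(y)/2}\le e^{\epsilon R+o(R)}\prod_i(1+h_i)^{-1}.$$
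Hence
$$\frac{\log\varpi}R\le-\frac12\int_\epsilon^1\Big[\log(1+sv)+\frac{sv}{1+sv}\Big]du+\frac{s\ell}2+C\epsilon+o(1).$$
As $\epsilon\downarrow0$ and $\ell\downarrow\ell_*$, the right side approaches $-\mathcal J$. A union bound over the $M$ distractors completes the proof. ∎

### D.3 Proofs of Proposition 4.2 and Corollary 4.3

**Proposition 4.2.** Here $\mathrm{tr}\,\Sigma\asymp d^{1-\alpha}$ and $\|\Sigma\|=1$. Let $x'$ be the true match or a distractor, and put $\varrho=\rho$ or $\varrho=0$ accordingly. By Bernstein's inequality, $(\|x\|^2,\|x'\|^2,x\cdot x')/\mathrm{tr}\,\Sigma$ is within a small constant of $(1,1,\varrho)$, except with probability $Ce^{-c\,\mathrm{tr}\Sigma}$.

Given such inputs, $\|F_0(x)-F_0(x')\|^2/(N\,\mathrm{tr}\,\Sigma)$ is an average of $N$ independent subexponential variables. Their mean is a continuous function of the triple. At $(1,1,\varrho)$ it equals $2\sum_{k\ge1}c_k^2(1-\varrho^k)$, where $c_k$ are the Hermite coefficients of $\sigma$. This value is strictly smaller at $\varrho=\rho$ than at $\varrho=0$. Bernstein's inequality and a union bound over the distractors finish the proof. ∎

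**Corollary 4.3.** The ratio in the first claim is $\sum_{\lceil R\rceil<i\le d}i^{-2\alpha}\big/\sum_{i\le d}i^{-2\alpha}$. It tends to one because $\alpha<1/2$ and $d/R\to\infty$.

For the second claim, couple the two classes through the same noise. The expected squared distance between their mean features is then at most $2\rho\sum_{i>(1-o(1))R}V_{ii}$, which is $o(R)$ by (10). The expected within-class variance is $\frac12\mathbb E\|F(g)-F(g^+)\|^2$, which is at least $cR$ by Appendix D.1. ∎

## E Proof of Theorem 4.4

Put $e=(L+\alpha-2)/2>0$ and $D_F(x,x')=\|F(x)-F(x')\|$. Fix $\epsilon>0$.

**Step 1: the weights are small.** By Lemma A.3, the linear logits $2\langle\xi_l,g\rangle'/(ap')$ have margin at least one. As a map $B$ of $x$, they have rank at most $p'$, and $\|B\|\le C\sqrt K\,r^{\alpha/2-1}$ by F5. Split each singular value equally among the $L$ layers and use large biases. This gives $\mathrm{OPT}\le\frac L2p'\|B\|^{2/L}$.

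By the AM–GM inequality, every network in the theorem has $\prod_l\|W_l\|_F\le C\sqrt K\,r^e$. Rescaling the layers preserves $f$ and multiplies $F$ by a scalar. So we may assume that
$$\|W_l\|_F=1\quad(l<L),\qquad\|W_L\|_F\le C\sqrt K\,r^e .$$

**Step 2: some distractor is close.** Let $k$ be a positive integer. Define $\hat x$ by rounding the first $\min(k,d)$ coordinates of $x$ to the nearest multiple of $k^{-\alpha/2}$ and setting the others to zero. The coordinates of $x-\hat x$ are independent and symmetric, with second moment at most $k^{-\alpha}$. Hence $\mathbb E\|W_1^\top(x-\hat x)\|^2\le k^{-\alpha}$. The entropy of $\hat x$ is at most $\sum_{i\le k}\big(C+\frac\alpha2\log(k/i)\big)\le Ck$.

Apply Markov's inequality to both bounds. With probability at least $1-2\epsilon$, the vector $W_1^\top x$ lies in one of $\exp(Ck/\epsilon)$ fixed balls of radius $\epsilon^{-1/2}k^{-\alpha/2}$.

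A matrix of Frobenius norm one has $i$-th singular value at most $i^{-1/2}$. By a volume estimate in its top $k$ singular directions, its image of the unit ball is covered by $3^k\prod_{i\le k}(k/i)^{1/2}\le\exp(Ck)$ balls of radius $2k^{-1/2}$. Biases and $\sigma$ do not enlarge balls. So, with probability at least $1-2\epsilon$, $F(x)$ lies in one of $\exp(C_\epsilon k)$ balls of radius $C_\epsilon k^{-e}$.

Take $k=\lfloor c_\epsilon\log M\rfloor$, so that there are at most $\sqrt M$ balls. If $p_i$ are their probabilities, then $\sum_ip_i(1-p_i)^M\le M^{-1/2}$. Therefore
$$\mathbb P\Big(\min_lD_F(x,x_l)\le C_\epsilon(\log M)^{-e}\Big)\ge1-2\epsilon-o(1).\tag{12}$$

**Step 3: training classes are spread out.** Let $a_k$ be the columns of $W_L$. If $x,x'$ are training samples of classes $k\ne l$, adding their margin constraints gives $(a_k-a_l)\cdot(F(x)-F(x'))\ge2$. So $1/D_F(x,x')\le(\|a_k\|+\|a_l\|)/2$.

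Let $\hat\mu$ be the empirical law of the pairs $(x_{2k-1,1},x_{2k,1})$ for $k\le K/2$. These are independent draws from $\mu_0=\mathcal N(0,\Sigma)^{\otimes2}$. Put $\ell=\epsilon r^{-e}$ and $\phi(t)=\min\{1,\ell/t\}$. Step 1 gives
$$\mathbb E_{\hat\mu}\,\phi(D_F)\le C\epsilon .\tag{13}$$

**Step 4: unseen classes are spread out.** Let $\mu=(\hat\mu+\mu_0)/2$ and $n_0=\lceil K^{1/10}\rceil$. By F5, all unit projections of $x$ and $x'$ have fourth moment at most $C$ under $\mu$. We construct a network $\tilde F$ with all hidden widths at most $n_0$ such that
$$\mathbb E_\mu|D_F-D_{\tilde F}|\le Cn_0^{-1/4}.\tag{14}$$

Start with the last hidden layer. Let $p_j$ be the squared norm of the incoming weights of neuron $j$. Then $\sum p_j=1$ and $\mathbb E_\mu(F_j(x)-F_j(x'))^4\le Cp_j^2$. Sample $n_0$ neurons independently from $(p_j)$, and divide each by $\sqrt{n_0p_j}$. The new squared distance is an unbiased estimate of $D_F^2$, with mean squared error at most $C/n_0$ under $\mu$. Fix a sample that achieves this bound. The layer still has Frobenius norm one.

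Next treat the layers $l=1,\dots,L-2$ in order. Let $\bar h$ be the current activation of layer $l$ minus its value at $x=0$. Under the average of the two marginals of $\mu$, we have $\mathbb E\|\bar h\|^2\le C$. Estimate the sum over neurons in $W_{l+1}^\top\bar h$ by importance sampling of $n_0$ terms, with probabilities proportional to $\mathbb E\bar h_j^2$. The mean squared error is at most $\|W_{l+1}\|_F^2\,\mathbb E\|\bar h\|^2/n_0\le C/n_0$, and we fix a sample that achieves it.

The later hidden layers are 1-Lipschitz, so all later activations move by $O(n_0^{-1/2})$ in $L^2$. Their values at $x=0$ are unchanged. This preserves the second-moment bound for the next layer and proves (14).

The sets $\{D_{\tilde F}\le t\}$ have $O(dn_0+n_0^2)$ parameters. Listing the activation patterns describes them by $2^{O(n_0)}$ polynomial inequalities of bounded degree. By F6, their VC dimension is $O(dn_0^2+n_0^3)=o(K)$. So $\hat\mu$ and $\mu_0$ agree on them up to $o(1)$, uniformly, w.h.p.

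The function $\phi(D_{\tilde F})$ is an average of indicators of such sets, and $\phi$ is $1/\ell$-Lipschitz. Combining this with (13) and (14) gives
$$\mathbb E_{\mu_0}\phi(D_F)\le C\epsilon+o(1).\tag{15}$$

**Step 5: the true match is far.** Partition the inputs by the value of $\lfloor z\cdot F(x)/\ell+\vartheta\rfloor$, where $z$ is standard Gaussian and $\vartheta$ is uniform on $[0,1]$. Two inputs at feature distance $t$ share a cell with probability $\mathbb E(1-t|Z|/\ell)_+$, where $Z\sim\mathcal N(0,1)$. This lies between $1-t/\ell$ and $\phi(t)$.

Fix a partition, with cell probabilities $p_i$. By F3 and Jensen's inequality, $x$ and $x^+$ share a cell with probability at most
$$\sum_ip_i^{2/(1+\rho)}\le\Big(\sum_ip_i^2\Big)^{(1-\rho)/(1+\rho)}.$$
Here $\sum_ip_i^2$ is the probability that two independent inputs share a cell. Average over the partition and use (15):
$$\mathbb P\big(D_F(x,x^+)\le\tfrac12\epsilon\,r^{-e}\big)\le2\,(C\epsilon+o(1))^{(1-\rho)/(1+\rho)} .\tag{16}$$

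If $\log M/r\to\infty$, then eventually $C_\epsilon(\log M)^{-e}<\frac12\epsilon r^{-e}$. By (12) and (16),
$$\limsup\,\mathrm{Rec}_F(M)\le2\epsilon+2\,(C\epsilon)^{(1-\rho)/(1+\rho)}.$$
Letting $\epsilon\to0$ proves the theorem. ∎
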